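# Exact Storage Laws for Delay-Optimal Energy Harvesting Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average delay of a wireless network whose nodes have separate finite batteries and cannot exchange energy. Interference and relaying are allowed. Channels and data arrivals are i.i.d., harvest rates are i.i.d. over blocks of $N$ slots, peak power is bounded, and third moments are finite.

For every load in the interior of the capacity region, we find an explicit concave function $J$ that governs the battery vector $\beta N\log N$. The minimum delay is $N^{1-J(\beta)+o(1)}$ if $J(\beta)\le1$ and is bounded if $J(\beta)>1$. In the latter case, if slots can be time-shared, it converges to the minimum delay under average power constraints alone. A closed-form policy approaches the optimal exponent, which forecasts cannot improve.

At relative distance $\epsilon$ from a regular boundary point where the price-weighted harvest is random, we determine the minimum delay up to $o(N/\epsilon)$, provided every battery is much larger than $N\epsilon^{-1/2}$. The formula depends on the batteries only through one weighted sum. For connected Rayleigh conflict graphs with positive prices, slack peak power and random harvests, this battery threshold has the correct order. So does the error term when total storage is $O(N/\epsilon)$.

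## I. Introduction

A harvesting transmitter buffers both data and energy, and its delay depends on both buffers. Zhang and Lau [1] studied this coupling for one fading link whose harvest rate is constant over blocks of $N$ slots. From a fluid approximation of the Markov decision process (MDP), they obtained a water-filling rule whose level is the ratio of a data price to an energy price. From a stability condition, they proposed storage of order at least $N$. This leaves the question of how much storage makes the *delay* small and, in a network, where that storage should be placed.

Delay-optimal harvesting is treated through MDPs for a link in [2] and for an interference network in [3]. Explicit storage laws mostly concern other objectives. Huang and Neely [4] bound the storage sufficient for near-optimal network utility. Srivastava and Koksal [5] trade utility against discharge and data loss at one node. For a backlogged link, Shaviv and Özgür [6] approximate the throughput under block i.i.d. harvests, and [7] gives recent low-complexity policies. Large deviations are used to size a single battery in [8], and nodes share energy by physical transfer in [9]. Heavy-traffic scheduling is well developed for systems without batteries [10]–[13]. To our knowledge, these works do not determine the minimum delay of a network as a function of its battery vector. There are three obstacles.

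- **Challenges due to the Two Time Scales:** Queues react within slots, while an energy shortage lasts for blocks. Shortages of probability about $1/N$ therefore affect the mean delay.
- **Challenges due to the Separate Batteries:** A node with spare energy can transmit faster and release channel time to a neighbor. The controller must make such substitutions before it knows which node will run short.
- **Challenges due to the Curved Capacity Region:** Substitutions consume capacity. Near the boundary, every battery must be regulated within a vanishing capacity margin.

Theorems 1 and 2 give the exact storage region, on the scale $N\log N$, at any interior load. Theorem 3 shows that near a regular boundary point the batteries act as one. Theorem 4 gives the limits of this pooling on Rayleigh conflict graphs, and with them the optimal placement of storage.

Several tools are borrowed. Our first policy combines drift-plus-penalty control [14] with exponential weights, whose use for optimal overflow exponents follows [15], [16]. A virtual system is also run beside the real one in [4]. Workload reduction comes from [10], [11], and the quadratic cost of regulating a buffer from [17]. Lemma 2 is a version of Kingman's approximation, proved by Stein's method as in [18].

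## II. System Model

There are $K$ data queues and $M$ batteries. Slots have unit length and index $n$, and blocks of $N$ slots have index $t$. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and logarithms are natural.

### A. Physical Layer Model

**Assumption 1 (Channel and Actions).** The channel states $h(n)$ are i.i.d. An action $a$ in a compact metric space yields service rates $r^{\rm out}(h,a)\in\mathbb R_+^K$, relayed inflows $r^{\rm in}(h,a)\in\mathbb R_+^K$ and powers $p(h,a)\in[0,p_{\max}]^M$. These are measurable in $h$, continuous in $a$, and zero for an idle action. The variable $\max_a(|r^{\rm out}|+|r^{\rm in}|)$ has a finite third moment.

Write $r=r^{\rm out}-r^{\rm in}$. We say that *time sharing is allowed* if, for each $h$, the attainable triples $(r^{\rm out},r^{\rm in},p)$ form a convex set.

Our main example is the *Rayleigh conflict graph*. Each vertex is a single-hop link with its own queue, battery and independent gain $h_k\sim\mathcal{CN}(0,1)$. In each slot an independent set of links transmits, at rates $\log(1+p_k|h_k|^2)$. One vertex gives the link of [1] with a peak power limit.

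### B. Data Source Model and Data Queue Dynamics

**Assumption 2 (Data Arrivals).** The vectors $A(n)\in\mathbb R_+^K$ are i.i.d., with mean $\lambda$ and finite third moment.

Starting from $Q(0)=0$, and padding short transmissions with dummy bits,
$$Q(n+1)=[Q(n)-r^{\rm out}(n)]^++r^{\rm in}(n)+A(n).\tag{1}$$

### C. Energy Source Model and Energy Queue Dynamics

**Assumption 3 (Block i.i.d. Harvest).** Each slot of block $t$ brings energy $\alpha_t\in\mathbb R_+^M$. The $\alpha_t$ are i.i.d., with mean $\bar\alpha$ and finite third moment. Their components may be dependent. The channel, data and harvest processes are independent.

With battery sizes $B$ and $E(0)=B$,
$$E(n+1)=\min\{E(n)-p(n)+\alpha_{\lfloor n/N\rfloor},\,B\},\qquad p(n)\le E(n).\tag{2}$$

## III. Delay-Optimal Problem Formulation

### A. Control Policy and Objective

A *policy* selects each action, possibly at random, using the current channel and the past channels, arrivals and harvests.

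**Problem 1 (Minimum Delay).** Given weights $\omega>0$, find the infimum $D^*(B)$, over policies satisfying (2), of
$$\bar D=\limsup_{n\to\infty}\frac1n\sum_{i<n}\mathbb E[\omega\cdot Q(i)].$$

The weights $\omega_k=1/\sum_j\lambda_j$ give the usual Little's law measure of delay. Let $D_\infty$ be the infimum when (2) is replaced by $\limsup_n\frac1n\sum_{i<n}\mathbb Ep(i)\le\bar\alpha$. This is the optimum of a grid-powered network with the same average power. It does not depend on $N$, and $D^*(B)\ge D_\infty$.

### B. Prices and the Capacity Region

Put $s=(r,-p)$. For $w=(\mu,\nu)\in\mathbb R^{K+M}$, define
$$\phi_w(h)=\max_a w\cdot s(h,a),\qquad \Phi(w)=\mathbb E\phi_w(h).$$
Then $\Phi$ is the support function of $\mathcal C_0$, the closure of the set of means $\mathbb Es$ of stationary randomized rules. The *capacity region* is $\mathcal C=\mathcal C_0-\mathbb R_+^{K+M}$.

## IV. Storage Region at a Fixed Load

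In this section $(\lambda,-\bar\alpha)$ is any interior point of $\mathcal C$.

### A. The Storage Exponent

For energy prices $\nu\ge0$ with $\nu\ne0$, let
$$P(\nu)=\min\{\nu\cdot p:(\lambda,-p)\in\mathcal C\},\qquad 
\theta(\nu)=\sup\{\theta\ge0:\mathbb Ee^{\theta(P(\nu)-\nu\cdot\alpha)}\le1\}.$$
Thus $P(\nu)$ is the least priced power that carries the load. For $\beta>0$, define
$$J(\beta)=\inf_{\nu}\ \theta(\nu)\,\nu\cdot\beta\ \in(0,\infty].$$
This function is concave and homogeneous of degree one.

### B. Closed-Form Power Control

**Policy 1 (Exponential Energy Prices).** Fix $\kappa\ge1$. Let $y_0=0$ and
$$V(y)=\kappa\log\sum_m e^{y_m/(\kappa\beta_m)}.$$
In block $t$:

1. Set $\nu_t=\nabla V(y_t)$ and reset a virtual queue $\tilde Q$ to zero.
2. In each slot, the *nominal action* maximizes $\tilde Q\cdot r-\kappa\nu_t\cdot p$. Update $\tilde Q$ by (1), using this action and arrivals $A+\mathbf 1/\kappa$.
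3. If $N(y_t+2p_{\max}\mathbf 1)\le B$, execute the nominal actions. Otherwise idle throughout the block.
4. Set $y_{t+1}=[y_t+p_t-\alpha_t]^+$, where $p_t$ is the block average of the nominal power.

No statistics are used except in choosing $\kappa$. On a conflict graph, a scheduled link uses the multi-level water-filling power
$$p_k=\min\Big\{\Big(\frac{\tilde Q_k}{\kappa\nu_{t,k}}-\frac1{|h_k|^2}\Big)^+,\ p_{\max}\Big\}.$$

**Theorem 1 (Optimal Delay Exponent).** Let Assumptions 1–3 hold, let $(\lambda,-\bar\alpha)$ be interior to $\mathcal C$, and let $B=Nx\beta$ with $\beta>0$ fixed.

- If $\theta>J(\beta)$, there is $c>0$ such that $D^*(B)\ge cNe^{-\theta x}$ for all $N$ and all $x>0$. The bound also holds for policies that know the entire future.
- If $0<\theta<J(\beta)$ and $\kappa$ is large enough, there is $C$ such that Policy 1 has $\bar D\le C(1+Ne^{-\theta x})$ for all $N,x\ge C$.

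*Proof:* See Appendix A.

### C. Dimensioning the Batteries

**Theorem 2 (Exact Storage Region).** Under the hypotheses of Theorem 1, let $B=\beta N\log N$ and $N\to\infty$.

- If $J(\beta)\le1$, then $D^*(B)=N^{1-J(\beta)+o(1)}$.
- If $J(\beta)>1$, then $D^*(B)=O(1)$. If time sharing is also allowed, then $D^*(B)\to D_\infty$.

*Proof:* See Appendix B.

For one link, water-filling minimizes the average power, and the attainable pairs are convex if rates below $\log(1+p|h|^2)$ are permitted. Theorems 1 and 2 then give the following.

**Corollary 1 (The Link of [1]).** With $E_1$ the exponential integral, let $l<p_{\max}$ solve $E_1(1/l)=\lambda$, and put $P=le^{-1/l}-\lambda$. Suppose that $\bar\alpha>P$ and $\Pr(\alpha<P)>0$. Let $\theta>0$ solve $\mathbb Ee^{\theta(P-\alpha)}=1$. Then storage $O(N)$ forces delay $\Omega(N)$. With storage $\beta N\log N$, the minimum delay diverges if $\beta<1/\theta$ and tends to $D_\infty$ if $\beta>1/\theta$.

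**Remark 1 (Shape of the Region).** If the links do not interact, $P$ is linear. Convexity of the moment generating function then gives $J(\beta)=\min_m\theta_m\beta_m$, where $\theta_m$ is the exponent of link $m$ alone. The weakest battery decides the delay. The next section shows that interacting links behave very differently near capacity.

## V. Storage Pooling near Capacity

### A. Regular Boundary Points

**Definition 1 (Regular Point).** A boundary point $\xi^*=(\lambda^*,-\bar\alpha)$ of $\mathcal C$ has *prices* $w=(\mu,\nu)\ge0$ if $\Phi(w)=w\cdot\xi^*$ and $\mu\cdot\lambda^*=1$. It is *regular* if, for some $T_0,c_0>0$ and all small $u\perp w$,
$$\Phi(w+u)+T_0\,\mathbf 1\cdot[-w-u]^+\ \ge\ (w+u)\cdot\xi^*+c_0|u|^2.\tag{3}$$

**Lemma 1 (Regularity Is Typical).**

1. In every network satisfying Assumption 1, almost every boundary point with $\lambda^*>0$ and $\bar\alpha>0$ is regular, with respect to surface measure.
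2. On a connected Rayleigh conflict graph, every boundary point with prices $w>0$ and water levels $\mu_k/\nu_k<p_{\max}$ is regular.

*Proof:* See Appendix C.

Fix a regular point with $\operatorname{Var}(\nu\cdot\alpha)>0$. Let the arrivals have mean $(1-\epsilon)\lambda^*$ and third moments bounded uniformly in $\epsilon$. Let $k^*$ attain $\omega_*=\min_{k:\mu_k>0}\omega_k/\mu_k$. With $B_{\min}=\min_mB_m$, put
$$\sigma^2=\operatorname{Var}(\mu\cdot A)+\operatorname{Var}\phi_w(h)+N\operatorname{Var}(\nu\cdot\alpha),$$
$$D_0=\omega_*\frac{\sigma^2}{2\epsilon}\exp\Big(-\frac{2\epsilon\,\nu\cdot B}{\sigma^2}\Big),\qquad 
\mathcal R=N\epsilon^{-2/3}+\frac{N^3}{(\epsilon B_{\min})^2}.$$

### B. Closed-Form Power Control

The next policy holds the workload as battery deficit while it can, and places the excess in queue $k^*$. Let $L=\min\{\epsilon^{-2/3},B_{\min}/(4N)\}$. Put $b_m=B_m/N-3L$ if $\nu_m>0$, and $b_m=0$ otherwise. The target state for workload $z\in\mathbb R$ is
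$$\Gamma(z)=\chi(z)\frac{(0,b)}{\nu\cdot b}+(z-\chi(z))\frac{\mathbf e_{k^*}}{\mu_{k^*}},\qquad 
\chi(z)=\int_0^z\min\Big\{1,\frac{(\nu\cdot b-v)^+}{L}\Big\}dv.$$
Deviations from the target are measured by
$$\Psi(Z)=\int_0^{|Z|}\Big(\frac1{\kappa^2+(L-v)^+}-\frac1{\kappa^2+L}\Big)dv.$$

Let $\xi_t$ and $\phi_t$ be the block averages of $(A,-\alpha)$ and $\phi_w(h)$. Put $\eta_t=w\cdot\xi_t-\phi_t$ and $g=(\mathbf 1,0)/(\mathbf 1\cdot\mu)$.

**Policy 2 (Pooling Prices).** Fix $\kappa,\kappa'\ge1$. Let $\delta=\kappa'/L^2$, $W_0=0$ and $Z_0=0$. In block $t$:

1. The nominal actions maximize $(w+u_t)\cdot s$, where $u_t=\kappa\nabla\Psi(Z_t)$. Execute them if $|Z_t|\le L$. Otherwise idle.
2. Let $s_t$ be the nominal block average of $s$, reduced by $T_0$ in each coordinate where $w+u_t$ is negative. Put $\ell_t=\phi_t-w\cdot s_t\ge0$.
3. Update
$$W_{t+1}=[W_t+\eta_t+\delta]^+,$$
$$Z_{t+1}=Z_t+\xi_t-s_t-(\ell_t-\delta)g-\Gamma(W_t+\eta_t+\delta)+\Gamma(W_t).$$

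**Theorem 3 (Pooling Law).** Under Assumptions 1–3, at a regular point with $\operatorname{Var}(\nu\cdot\alpha)>0$, there is a constant $C$ with the following property. For all $0<\epsilon\le1/C$, all $N$, and all $B$ with $B_{\min}\ge CN\epsilon^{-1/2}$,
$$D_0-CN\epsilon^{-1/2}\ \le\ D^*(B)\ \le\ D_0+C\mathcal R.$$
Policy 2, with suitable fixed $\kappa$ and $\kappa'$, attains the upper bound. In particular, $D^*(B)=D_0+o(N/\epsilon)$ whenever $\epsilon\to0$ and $B_{\min}\sqrt\epsilon/N\to\infty$.

*Proof:* See Appendix D.

**Remark 2 (Exchange Rates for Storage).** In this range, a unit of storage at node $m$ replaces $\nu_m/\nu_j$ units at any node $j$ with $\nu_j>0$. The two nodes may be far apart, and no energy passes between them.

### C. Limits of Pooling and Placement of Storage

**Theorem 4 (Matching Converse).** Consider a point as in Lemma 1(2), with $\operatorname{Var}(\nu\cdot\alpha)>0$ and $\operatorname{Var}\alpha_m>0$ for every node $m$. For each $b_0>0$ there is $c>0$ such that, for all small $\epsilon$ and all $N$:

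- If $B_{\min}\le cN\epsilon^{-1/2}$, then $D^*(B)=\infty$.
- If $\nu\cdot B\le b_0N/\epsilon$, then $D^*(B)\ge D_0+c\mathcal R$.

**Corollary 2 (Placement).** In the setting of Theorem 4, suppose that $\nu$ has a unique largest entry $\nu_{m^*}$. Fix the budget $\sum_mB_m=b_1N/\epsilon$, with $b_1>0$, and let $\epsilon\to0$. An allocation comes within $O(N\epsilon^{-2/3})$ of the least possible delay if and only if
$$B_m=\Theta(N\epsilon^{-2/3})\quad\text{for every }m\ne m^*.$$

*Proofs:* See Appendix E.

## VI. Summary

At an interior load, the batteries needed for bounded delay are described by a convex region on the scale $N\log N$. With time sharing, the same region gives grid-powered delay. Near a regular boundary point, batteries well above $N\epsilon^{-1/2}$ pool, and the delay has the closed form $D_0$. The constants depend on the network. We have not settled boundedness when $J(\beta)=1$, or the heavy-traffic behavior at irregular points.

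## Appendix A: Proof of Theorem 1

The following conventions apply in all appendices. The letters $c,C$ denote positive constants that may change from line to line. For a large constant $C_0$, put
$$G(n)=C_0\big(1+|A(n)|+\max_a(|r^{\rm out}|+|r^{\rm in}|)\big).$$
Let $G_t$ be its block average plus $C_0|\alpha_t|$. The $G_t$ are i.i.d., and $\mathbb EG_t^3\le C$ uniformly in $N$.

The symbol $\mathbb E_t$ conditions on the history before block $t$, and $\Delta$ denotes a one-step increment. We write $\langle f\rangle=T^{-1}\sum_{t<T}\mathbb Ef_t$ and omit terms that vanish as $T\to\infty$.

Put $Y=B-E$ and $X=(Q,Y)\ge0$. Then
$$X(n+1)\ge X(n)+(A(n),-\alpha_{\lfloor n/N\rfloor})-s(n).\tag{4}$$
Let $Q_t=Q(tN)/N$ and $Y_t=Y(tN)/N$. Iterating (1) and (2), with bars denoting actual block averages, gives
$$Q_{t+1}\le\max\{Q_t+\bar A-\bar r,\ G_t\mathbf 1\},\qquad Y_{t+1}\le\max\{Y_t+\bar p-\alpha_t,\ p_{\max}\mathbf 1\}.\tag{5}$$

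In this appendix, let $\Sigma=\{\nu\ge0:\nu\cdot\beta=1\}$, so that $J(\beta)=\inf_\Sigma\theta(\nu)$. Since the load is interior, some stationary rule $\pi_0$ and some $\gamma_0\in(0,1)$ satisfy
$$\mathbb Er\ge\lambda+2\gamma_0\mathbf 1,\qquad \mathbb Ep\le\bar\alpha-\gamma_0\mathbf 1.$$
Uniformly on $\Sigma$, the variable $P(\nu)-\nu\cdot\alpha$ is therefore bounded above, has bounded second moment, and has mean at most $-c$. Hence $J(\beta)>0$.

### A. Lower Bound

Choose $\nu\in\Sigma$ with $\theta(\nu)<\theta$. As a function of the load, $P(\nu)$ is convex, nondecreasing and finite near $\lambda$. A subgradient $\mu\ge0$ at $\lambda$ satisfies $\mu\cdot\lambda-\Phi(\mu,\nu)\ge P(\nu)$. By (4), on every sample path and for every $j\le n$,
$$\mu\cdot Q(n)+Nx\ge\sum_{i=j}^{n-1}\big(\mu\cdot A(i)-\phi_{(\mu,\nu)}(h(i))-\nu\cdot\alpha_{\lfloor i/N\rfloor}\big).$$

Put $\zeta_t=P(\nu)-\nu\cdot\alpha_t$, and let $n$ lie in block $t$. Given all the harvests, the conditional mean of $\mu\cdot Q(n)$ is at least $N$ on the event
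$$\{\zeta_t>0\}\cap\Big\{\max_{j\le t}\sum_{i=j}^{t-1}\zeta_i>x+1\Big\}.$$

Since $\theta(\nu)<\infty$, we have $\Pr(\zeta>0)>0$ and $\mathbb Ee^{\theta(\nu)\zeta}=1$. Under the law tilted by $e^{\theta(\nu)\zeta}$, the walk has positive drift and crosses $x+1$ with overshoot at most $P(\nu)$. The limiting probability of the event is thus at least
$$\Pr(\zeta>0)\,e^{-\theta(\nu)(x+1+P(\nu))}.$$
Since $\mu\cdot Q\le C\omega\cdot Q$, the bound follows. Causality was not used.

### B. Upper Bound

*Step 1: One block.* Let $\gamma=1/\kappa\le\gamma_0$, and note that $\nu_t\in\Sigma$. Squaring (1) gives, in each slot,
$$\tfrac12\Delta|\tilde Q|^2+\kappa\nu_t\cdot p\le G^2+F,\qquad F=\tilde Q\cdot(A+\gamma\mathbf 1)-\phi_{(\tilde Q,\kappa\nu_t)}(h).\tag{6}$$
For every $(\lambda',-p')\in\mathcal C$, the conditional mean of $F$ is at most
$$\tilde Q\cdot(\lambda+\gamma\mathbf 1-\lambda')+\kappa\nu_t\cdot p'.$$

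Taking the mean of $\pi_0$ here shows that $|\tilde Q|^2$ has drift at most $-2\gamma_0|\tilde Q|+C_\kappa$. Apply the identity
$$(q+d)^3-q^3=\tfrac32q\big((q+d)^2-q^2\big)+\tfrac32qd^2+d^3$$
with $q=|\tilde Q|$ and $|d|\le G$. It shows that $|\tilde Q|^3$ has drift at most $-c|\tilde Q|^2+C_\kappa$. Indexing slots from the start of the block, we get
$$\sum_{i<N}\mathbb E_t|\tilde Q(i)|^2+\mathbb E_t|\tilde Q(N)|^3\le C_\kappa N.\tag{7}$$

Next mix a minimizer for $P(\nu_t)$ with the mean of $\pi_0$, giving the latter weight $\gamma/(2\gamma_0)$. This bounds the conditional mean of $F$ by $\kappa P(\nu_t)+C$, with $C$ independent of $\kappa$. Sum (6) over the block. The martingale part of $\sum F$ has variance at most $C_\kappa N$ by (7), and $\sum G^2$ obeys the law of large numbers. Thus, uniformly in $\nu_t$,
$$\Pr\big(\nu_t\cdot p_t>P(\nu_t)+C/\kappa\ \big|\ \nu_t\big)\to0\qquad(N\to\infty).\tag{8}$$

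*Step 2: The batteries.* By (5) and induction, $Y_t\le y_t+p_{\max}\mathbf 1$. The test in Policy 1 therefore ensures (2).

Write $V_t=V(y_t)$ and $\hat\alpha_t=\min\{\alpha_t,\kappa^{1/3}\mathbf 1\}$. The function $V$ is increasing, its Hessian has norm at most $C/\kappa$, and
$$V([z]^+)\le V(z)+\kappa Me^{-V(z)/\kappa}.$$
Hence there is $v_1=v_1(\kappa)$ such that
$$\Delta V_t\le\nu_t\cdot(p_t-\hat\alpha_t)+C\kappa^{-1/3}\qquad\text{when }V_t\ge v_1.\tag{9}$$

For $0<\theta<J(\beta)$, convexity in $\theta$ gives $\mathbb Ee^{\theta(P(\nu)-\nu\cdot\alpha)}<1$ on $\Sigma$. By compactness, the supremum over $\Sigma$ is also below one. Always $\Delta V_t\le C$. Take $\kappa$ large and then $N$ large. By (8) and (9), $U_t=e^{\theta V_t}$ satisfies, for some $\varrho<1$,
$$\mathbb E_tU_{t+1}\le\varrho U_t+C\,1\{V_t<v_1\},\qquad U_{t+1}\le CU_t.\tag{10}$$
So $\sup_t\mathbb EU_t\le C$. An idle block has $V_t\ge x-C$, and thus $1_{\rm idle}\le Ce^{-\theta x}U_t$.

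*Step 3: The real queues.* This step uses only the conclusions of Step 2 and the following properties, for some fixed $\gamma>0$:
$$\begin{gathered}\tilde Q(0)=0,\qquad\tilde Q(i+1)\ge[\tilde Q(i)-r^{\rm out}]^++r^{\rm in}+A+\gamma\mathbf 1,\\ |\tilde Q(N)|\le NG_t,\qquad \mathbb E_t|\tilde Q(N)|^2=o(N)\ \text{ uniformly}.\end{gathered}\tag{11}$$
The last one follows from (7).

Let $R_0=0$. Put $R_{t+1}=[R_t-\gamma]^++|\tilde Q(N)|/N$ in an active block and $R_{t+1}=R_t+G_t$ in an idle block. By induction, $Q_t\le R_t\mathbf 1$, and within an active block
$$Q(tN+i)\le\tilde Q(i)+[NR_t-\gamma i]^+\mathbf 1.$$

Let $f(R)=R^2-([R-\gamma]^+)^2$. Then
$$2\gamma[R-\gamma]^+\le f(R)\le2\gamma R,\qquad \frac1N\sum_{i<N}[NR-\gamma i]^+\le\frac{Nf(R)}\gamma+\frac\gamma N.$$
For large $N$, (11) gives
$$\mathbb E_t\Delta (R_t^2)\le-\tfrac12f(R_t)+o(1/N)+C(1+R_t)1_{\rm idle}.$$
Also, by (10) and $R_{t+1}\le R_t+G_t$,
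$$\mathbb E_t[(1+R_{t+1})U_{t+1}]\le(1+R_t)(\varrho U_t+C)+CU_t.$$
Averaging these two inequalities yields
$$\langle f(R)\rangle\le o(1/N)+C\langle(1+R)1_{\rm idle}\rangle,\qquad \langle(1+R)1_{\rm idle}\rangle\le Ce^{-\theta x}\big(1+\langle f(R)\rangle\big).$$
Both averages are finite for each horizon. For large $x$, both are therefore at most $Ce^{-\theta x}+o(1/N)$.

An idle block has mean cost at most $CN(1+R_t)$ per slot. With $\tilde D_t=N^{-1}\sum_{i<N}\omega\cdot\tilde Q(i)$, we conclude that
$$\bar D\le\limsup_{T\to\infty}\langle\tilde D\rangle+CNe^{-\theta x}+o(1).\tag{12}$$
Finally, $\mathbb E_t\tilde D_t\le C_\kappa$ by (7). ∎

## Appendix B: Proof of Theorem 2

Everything except convergence to $D_\infty$ follows from Theorem 1 with $x=\log N$. The rule $\pi_0$ shows that $D_\infty<\infty$. Fix $\delta\in(0,1)$ and a grid-powered policy $\pi$ with cost at most $D_\infty+\delta$.

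*Step 1: Stopping $\pi$ with a small backlog.* Run $\pi$ from empty queues and put $M_N=\max_{n\le N}|Q(n)|$. Let
$$O_N=2\max_{n\le N}\Big|\sum_{i<n}(G(i)-\mathbb EG)\Big|.$$
Doob's inequality gives $\mathbb EO_N^2\le CN$. At $j$ slots before the maximum is attained, $|Q|\ge M_N-O_N-j\,\mathbb EG$. Since $Q(0)=0$,
$$\sum_{n\le N}|Q(n)|\ge\frac{([M_N-O_N]^+)^2}{2\,\mathbb EG}.$$
The left side has mean $O(N)$, so $\mathbb EM_N^2\le CN$.

Since $\mathbb EM_N^2=\int_0^\infty2z\Pr(M_N>z)\,dz$, some $z\in[N^{1/2},N^{3/4}]$ satisfies $z^2\Pr(M_N>z)\le CN/\log N$. Also, some $n_0\in[N-N^{7/8},N]$ satisfies $\mathbb E|Q(n_0)|\le CN^{1/8}$. Let $\tau$ be the earlier of $n_0$ and the first time that $|Q|>z$. Then $\mathbb E(N-\tau)=o(N)$, and
$$\mathbb E|Q(\tau)|^2\le z\,\mathbb E|Q(n_0)|+2z^2\Pr(M_N>z)+2\,\mathbb E\max_{n<N}G(n)^2=o(N).$$

*Step 2: A nearly optimal block strategy.* Let $Q^{(1)}$ follow $\pi$ until $\tau$ and $\pi_0$ afterwards. The quadratic drift under $\pi_0$ gives
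$$\mathbb E|Q^{(1)}(N)|^2+c\,\mathbb E\sum_{\tau\le i<N}|Q^{(1)}(i)|\le\mathbb E|Q(\tau)|^2+C\,\mathbb E(N-\tau)=o(N).$$
This strategy has average cost at most $D_\infty+\delta+o(1)$ and mean power at most $\bar\alpha+o(1)$.

Let $Q^{(2)}$ follow $\pi_0$ from empty queues, with arrivals $A+\gamma_0\mathbf 1$. It satisfies (7) by the same proof, with a constant independent of $\delta$ and $\kappa$.

Time-share these two strategies with weights $1-\delta$ and $\delta$. By convexity of $[\cdot]^+$, the process $\tilde Q=(1-\delta)Q^{(1)}+\delta Q^{(2)}$ satisfies (11) for every $\gamma\le\delta\gamma_0$. For large $N$, and with $C$ independent of $\delta$,
$$\mathbb E_t\tilde D_t\le D_\infty+C\delta,\qquad \mathbb E_tp_t\le\bar\alpha-\tfrac12\delta\gamma_0\mathbf 1.\tag{13}$$

*Step 3: Switching.* Fix $1<\theta<J(\beta)$. Modify Policy 1 so that its nominal actions come from Step 2 whenever $V_t<v_0$, where $v_0\ge v_1$. Then (10) holds with $v_0$ in place of $v_1$, and (12) holds with $\gamma=\min\{1/\kappa,\delta\gamma_0\}$.

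Choose $\kappa$ large in terms of $\delta$. Both block strategies then have $\mathbb E_t\Delta V_t\le-c$ whenever $V_t\ge v_1$. For the new strategy this follows from (9) and (13). For the original one it follows from (10) and Jensen's inequality.

Since $\mathbb E_t(\Delta V_t)^2\le C$, the drift of $V_t^2$ gives $\langle V\rangle\le C_{\delta,\kappa}$, uniformly in $v_0$ and large $N$. The original strategy is thus used in an expected fraction at most $C_{\delta,\kappa}/v_0$ of the blocks. By (12),
$$\limsup_{N\to\infty}D^*(B)\le D_\infty+C\delta+C_{\delta,\kappa}/v_0.$$
Let $v_0\to\infty$ and then $\delta\to0$. ∎

## Appendix C: Proof of Lemma 1

*Part 1.* Almost every boundary point of a convex body belongs to a ball of positive radius contained in the body [19]. Apply this to the intersections of $\mathcal C$ with large cubes. Let $w$ be the outer normal at such a point $\xi^*$, and let $\rho$ be the radius of the ball.

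Since $\mathcal C$ is downward closed, $w\ge0$. Idling gives $0\le\Phi(w)=\mu\cdot\lambda^*-\nu\cdot\bar\alpha$. Hence $\mu\ne0$, and $w$ can be normalized.

For some $T_0$, the ball lies in $\mathcal C_0-[0,T_0]^{K+M}$. The left side of (3) is the support function of this set. For $u\perp w$, the support function of the ball at $w+u$ equals
$$(w+u)\cdot\xi^*+\rho\big(\sqrt{|w|^2+|u|^2}-|w|\big).$$
This proves (3).

*Part 2.* Put $l_k=\mu_k/\nu_k$. Let $f(z)=\log z-1+1/z$ for $z>1$, and $f(z)=0$ otherwise. Then $\phi_w$ is the maximum weight of an independent set under the weights $v_k=\mu_kf(l_k|h_k|^2)$. The maximizing vector $s^*(h)$ is almost surely unique, so $\xi^*=\mathbb Es^*$.

For $w'=w+u$, mark the corresponding quantities with primes. We must bound
$$\Xi=\mathbb E[\phi_{w'}-w'\cdot s^*]$$
below by $c|u|^2$. The integrand is nonnegative.

Consider the event that $l_k|h_k|^2\in[2,3]$ and $l_j|h_j|^2\le1/2$ for all $j\ne k$. Only link $k$ transmits on it. By strong concavity in the power, the integrand is at least $c(l_k'-l_k)^2$. Thus $\Xi\ge cd^2$, where $d=\max_k|l_k'-l_k|$.

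Put $q_k=\mu_k'/\mu_k$, and take an edge $jk$ with $z=q_k-q_j>0$. Consider the event that
$$v_k\in[1,2],\qquad v_k<v_j<v_k+z/4,\qquad l_i|h_i|^2\le1/2\ \ (i\ne j,k).$$
It has probability at least $cz$. On it, $s^*$ uses only link $j$, and the integrand is at least
$$v_k'-v_j'\ge q_kv_k-q_jv_j-Cd\ge z/2-Cd.$$
If $z>4Cd$, this gives $\Xi\ge cz^2$. Otherwise the bound $\Xi\ge cd^2$ gives the same conclusion.

Connectivity now yields $|w'-q_1w|\le C\sqrt\Xi$. Since $u\perp w$, we have $|u|\le|w'-q_1w|$. ∎

## Appendix D: Proof of Theorem 3

The $\eta_t$ are i.i.d. They have mean $-\epsilon$, variance $\varsigma^2=\sigma^2/N\in[c,C]$, and bounded third absolute moment. Put $S=\nu\cdot B/N$.

**Lemma 2.** For such increments, let $W_\infty$ have the limiting law of $W_{t+1}=[W_t+\eta_t]^+$, with $W_0=0$. Let $\mathcal X$ be exponential with mean $\varsigma^2/(2\epsilon)$. For every 1-Lipschitz $\varphi$,
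$$|\mathbb E\varphi(W_\infty)-\mathbb E\varphi(\mathcal X)|\le C\epsilon^{-1/2}.$$

*Proof.* A random walk with negative mean and finite third moment has a square-integrable supremum [20]. So $\mathbb EW_\infty^2<\infty$.

Define $f$ by $f(0)=0$ and $\epsilon f'(z)=\mathbb E\varphi(z+\mathcal X)-\mathbb E\varphi(\mathcal X)$. Integration by parts gives $\frac{\varsigma^2}2f''(z)=\mathbb E\varphi(z+\mathcal X)-\varphi(z)$. Thus $f'(0)=0$, $|f''|\le1/\epsilon$, $f''$ is $C$-Lipschitz, and
$$\tfrac12\varsigma^2f''-\epsilon f'=\mathbb E\varphi(\mathcal X)-\varphi.$$

Let $I=[-W_\infty-\eta]^+$, with $\eta$ independent of $W_\infty$. Stationarity gives $\mathbb EI=\epsilon$, so $\mathbb EI^2\le(\mathbb EI\,\mathbb EI^3)^{1/2}\le C\sqrt\epsilon$. It also gives $\mathbb Ef([W_\infty+\eta]^+)=\mathbb Ef(W_\infty)$. Removing the positive part changes the left side by at most $\mathbb EI^2/(2\epsilon)$. Taylor's formula gives
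$$\mathbb E[f(W_\infty+\eta)-f(W_\infty)]=\mathbb E\varphi(\mathcal X)-\mathbb E\varphi(W_\infty)+O(1).\qquad∎$$

Since $W_t$ increases stochastically to $W_\infty$, we also have $\mathbb E\varphi(W_t)\to\mathbb E\varphi(W_\infty)$. Note that $D_0=N\omega_*\mathbb E[\mathcal X-S]^+$. Sampling the cost only at block boundaries changes it by $O(N)$.

### A. Lower Bound

For any policy, let $\hat W_t=w\cdot X(tN)/N$, and let $W_t$ be the walk of Lemma 2. By (4), $\hat W_t\ge W_t$. Since $\mu\cdot Q_t=\hat W_t-S+\nu\cdot E(tN)/N$,
$$\frac{\omega\cdot Q_t}{\omega_*}\ge[W_t-S]^++1\{W_t>S\}\Big(\hat W_t-W_t+\frac{\nu\cdot E(tN)}N\Big).\tag{14}$$
Drop the second term and apply Lemma 2.

### B. Upper Bound

Now let $W_t$ be the walk of Policy 2. We assume that $L$ is large and $\delta\le\epsilon/2$. Once $\kappa$ and $\kappa'$ are fixed, the hypotheses ensure both.

The map $\Gamma$ is nondecreasing, with $\Gamma(0)=0$ and $w\cdot\Gamma(z)=z$. Its derivative is bounded by $C$ and is $(C/L)$-Lipschitz. It follows that $Z_t\perp w$ and $u_t\perp w$. For large $C_0$, each of $|s_t|$, $\ell_t$ and $|\Delta Z_t|$ is at most $G_t$.

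*Step 1: Pathwise comparison.* Put $\hat X_t=\Gamma(W_t)+Z_t=(\hat Q_t,\hat Y_t)$. Monotonicity of $\Gamma$ gives
$$\Delta\hat X_t\ge\xi_t-s_t-(\ell_t-\delta)g.$$

We claim that $Y_t\le p_{\max}\mathbf 1+[\hat Y_t+L\mathbf 1]^+$. In an active block, $\hat Y_t+L\mathbf 1\ge0$, and (5) preserves the claim. In an idle block, it is preserved because $Y_{t+1}=[Y_t-\alpha_t]^+$ and $\Delta\hat Y_t\ge-\alpha_t$. An active block therefore starts with $Y_t\le B/N-(L-p_{\max})\mathbf 1$. Since $L\ge2p_{\max}$, the policy satisfies (2).

Define $R_0=0$ and $R_{t+1}=[R_t-\delta]^++d_t$, where
$$d_t=\ell_t+(\mathbf 1\cdot\mu)\big(G_t1_{\rm idle}+[2G_t-L]^+\big).$$
Then
$$Q_t\le\hat Q_t+\big(2L+R_t/(\mathbf 1\cdot\mu)\big)\mathbf 1.\tag{15}$$
Indeed, the right side increases by at least $\bar A-\bar r$ in every block. This settles idle blocks, where $\Delta Q_t=\bar A$. After an active block, the right side is also at least $(L-G_t+[2G_t-L]^+)\mathbf 1\ge G_t\mathbf 1$. So (5) completes the induction.

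*Step 2: The deviation.* Since the nominal actions maximize $(w+u_t)\cdot s$, condition (3) says that
$$u_t\cdot(\mathbb E_ts_t-\xi^*)\ge\mathbb E_t\ell_t+c_0|u_t|^2.$$
Since $\epsilon\le1/L$,
$$\mathbb E_t\Delta Z_t=\xi^*-\mathbb E_ts_t-g\,\mathbb E_t\ell_t+O(1/L).$$
Also $|u_t|\le1/\kappa$. For $\kappa\ge2|g|$, we obtain
$$u_t\cdot\mathbb E_t\Delta Z_t\le-\tfrac12\mathbb E_t\ell_t-c_0|u_t|^2+C|u_t|/L.\tag{16}$$

Put $\rho(Z)=\kappa^2+(L-|Z|)^+\le2L$ and $\rho_t=\rho(Z_t)$. The function $\rho$ is 1-Lipschitz. The gradient of $\Psi$ is Lipschitz, and direct differentiation gives
$$|\nabla\Psi|\le1/\rho\le|\nabla\Psi|+1/L,\qquad \|\nabla^2\Psi\|\le\rho^{-2}\ \text{ a.e.}$$
For a jump $z$ with $|z|\le\rho/2$, the first-order Taylor remainder of $\Psi$ is at most $2|z|^2/\rho^2$. For a larger jump, it is at most $2|z|\le8|z|^3/\rho^2$. Its conditional mean is thus at most $C\rho_t^{-2}$, with $C$ independent of $\kappa$. The same split gives $\mathbb E_t(\Delta\Psi)^2\le CL\rho_t^{-2}$.

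Put $m_t=\mathbb E_t\ell_t+\rho_t^{-2}$. Divide (16) by $\kappa$, and fix $\kappa$ large enough to absorb the remainder. Then
$$\mathbb E_t\Delta\Psi\le-cm_t+CL^{-2},\qquad\text{so}\qquad\langle m\rangle\le CL^{-2}.\tag{17}$$

Inequality (16) also gives $Z_t\cdot\mathbb E_t\Delta Z_t\le|Z_t|(C/L-c_0|u_t|)$. This is at most $C$ when $|Z_t|\le L$. Otherwise $|u_t|\ge1/(2\kappa)$, and it is at most $-c|Z_t|$. The drift of $|Z_t|^2$ therefore yields $\langle\Psi\rangle\le\langle|Z|\rangle\le CL$.

*Step 3: The correction $R_t$.* We have $\rho_t=\kappa^2$ in idle blocks, and $\mathbb E[2G_t-L]^+\le C/L^2$. Hence $\mathbb E_td_t\le Cm_t$. Since $d^2\le Ld+d^3/L$ and $d_t\le CG_t$, also $\mathbb E_td_t^2\le CLm_t$.

By (17), there are $C_1,C_2\ge1$, independent of $\kappa'$, such that $\mathbb E_t[d_t+C_1\Delta\Psi]\le C_2/L^2$. Set $\kappa'=2C_2$ and $H_t=R_t+C_1\Psi(Z_t)$. Then $\mathbb E_t\Delta H_t\le\delta/2-\min\{R_t,\delta\}$, and so
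$$\mathbb E_t\Delta(H_t^2)\le-\delta R_t+C_1\delta\Psi(Z_t)+2\delta^2+CLm_t.$$
Averaging gives $\langle R\rangle\le CL$.

*Step 4: The cost.* For $z\ge0$, we have $z-\chi(z)\le[z-S]^++CL$. Apply (15) and Lemma 2, with $\epsilon-\delta$ in place of $\epsilon$. This gives
$$\bar D/N\le\omega_*F(\epsilon-\delta)+CL,\qquad F(v)=\frac{\varsigma^2}{2v}e^{-2vS/\varsigma^2}.$$
Since $|F'(v)|\le\varsigma^2/(2v^2)$, we conclude that $\bar D\le D_0+CN\big(L+(\epsilon L)^{-2}\big)\le D_0+C\mathcal R$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 2

Fix any policy and a node $m$ with $B_m=B_{\min}$. Let $\mathbf e$ be the unit vector of its energy coordinate, and put $e_t=E_m(tN)/N$.

*Step 1: Departing from water-filling costs capacity.* Use $f$ and $s^*$ from Appendix C, and let $p_m^*$ be the power of node $m$ under $s^*$. Given the other gains, $\phi_w=\phi^0+[v_m-v]^+$. Here $\phi^0$ and $v\ge0$ do not depend on $h_m$ or $\nu_m$. The mean of the second term is
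$$\int_0^\infty[\mu_mf(z)-v]^+\,\frac{\nu_m}{\mu_m}e^{-z\nu_m/\mu_m}\,dz.$$
Its second derivative in $\nu_m$ is locally bounded, uniformly in $v$. For small $\tau>0$, the variable $\Theta=\phi_{w+\tau\mathbf e}+\phi_{w-\tau\mathbf e}-2\phi_w$ therefore satisfies $\mathbb E\Theta\le C\tau^2$. Also $0\le\Theta\le2\tau p_{\max}$.

The two terms $\phi_{w\pm\tau\mathbf e}-(w\pm\tau\mathbf e)\cdot s^*$ are nonnegative and sum to $\Theta$. Hence every action obeys
$$\tau|p_m-p_m^*|\le(\phi_w-w\cdot s)+\Theta.\tag{18}$$

*Step 2: A battery test function.* For large $L$ and a small constant $\iota\in(0,1)$, let
$$\psi(e)=\iota\big(\sqrt{1+e^2/L^2}-1\big),\qquad\tau=\iota/L\le\nu_m.$$
The function $\psi$ is convex and $\tau$-Lipschitz. Let $\zeta_t$, $\Theta_t$ and $O_t$ be the block averages of $\alpha_m-p_m^*$, of $\Theta$, and of the overflow at node $m$. Then
$$e_{t+1}=e_t+\zeta_t-(\bar p_m-\bar p_m^*)-O_t,\qquad \Delta\hat W_t\ge\eta_t+(\phi_t-w\cdot\bar s)+\nu_mO_t.$$
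With (18), these give the pathwise bound
$$\Delta\big(\hat W_t+\psi(e_t)\big)\ge\eta_t+\Upsilon_t,\qquad \Upsilon_t=\psi(e_t+\zeta_t)-\psi(e_t)-\Theta_t.\tag{19}$$

The variable $\zeta_t$ is independent of the past. It has mean zero, variance at least $\operatorname{Var}\alpha_m$, and bounded third absolute moment. Thus $\mathbb E\min\{\zeta_t^2,L^2\}\ge c$. Since $\psi''\ge c\iota/L^2$ on $[-2L,2L]$,
$$\mathbb E_t\Upsilon_t\ge L^{-2}\big(c\iota\,1\{e_t\le L\}-C\iota^2\big).$$
For $\iota$ small enough, there is $c_1>0$ such that
$$\mathbb E_t\Upsilon_t\ge c_1L^{-2}\big(1-2\cdot1\{e_t>L\}\big),\qquad|\Upsilon_t|\le CG_t/L.\tag{20}$$

*Step 3: Instability.* Take $L=\sqrt{c_1/(2\epsilon)}$. If $B_m\le NL$, then (19) and (20) give drift at least $\epsilon$. The batteries are bounded, so $\mathbb E[\mu\cdot Q_t]$ grows linearly. This proves the first claim.

*Step 4: The error term.* We may now assume that $\bar D<\infty$ and $B_m\ge cN\epsilon^{-1/2}$. Take $L=\min\{B_m/N,\epsilon^{-2/3}\}$. With $W_t$ as in Lemma 2, put
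$$H_t=\hat W_t-W_t+\psi(e_t)\ge0,\qquad \varphi(z)=\epsilon^{-2}\big(1-e^{-\epsilon[z-S]^+}\big).$$
The function $\varphi$ is $(1/\epsilon)$-Lipschitz and vanishes for $z\le S$, and $\varphi(z)+z^2/2$ is convex. Hence
$$\mathbb E_t\varphi(W_{t+1})\ge\varphi(W_t)-C\,1\{W_t>S\}.$$

By (19), $H_{t+1}\ge H_t+\Upsilon_t$ whenever $W_{t+1}>0$. Multiply by $\varphi(W_{t+1})$ and use (20):
$$\mathbb E_t\Delta\big(H_t\varphi(W_t)\big)\ge\frac{c_1\varphi(W_t)}{L^2}-\frac C{\epsilon L}-C\,1\{W_t>S\}\Big(H_t+\frac{1\{e_t>L\}}{(\epsilon L)^2}\Big).$$
If $e_t>L$, then $L=\epsilon^{-2/3}$ and $(\epsilon L)^{-2}=L<e_t$. Also $\psi(e_t)\le e_t$. The last term is therefore at most a constant times the second term of (14).

Finite cost gives $\liminf_T\mathbb EH_T<\infty$, and $\varphi$ is bounded. The average of the left side thus tends to zero along a subsequence of horizons. Since $\epsilon S\le b_0$, Lemma 2 gives $\mathbb E\varphi(W_\infty)\ge c\epsilon^{-2}$. Substituting in (14),
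$$\bar D\ge D_0+N\big(c(\epsilon L)^{-2}-C(\epsilon L)^{-1}-C\epsilon^{-1/2}\big).$$
Because $(\epsilon L)^{-2}\ge\epsilon^{-2/3}$, this is at least $D_0+c\mathcal R$ for small $\epsilon$. ∎

*Proof of Corollary 2.* Let $D_1$ be the value of $D_0$ when the whole budget is at $m^*$. Over all allocations, the derivative of $D_0$ in $\nu\cdot B$ lies between two negative constants. So $D_0-D_1$ is of order $\sum_{m\ne m^*}B_m$. By Theorem 4,
$$D^*(B)-D_1\ge c\Big(\sum_{m\ne m^*}B_m+\mathcal R\Big).$$
Theorem 3 gives the reverse inequality, with another constant, when $B_{\min}\ge CN\epsilon^{-1/2}$. The bracket is always at least $N\epsilon^{-2/3}$. It is $O(N\epsilon^{-2/3})$ exactly when $B_m=\Theta(N\epsilon^{-2/3})$ for all $m\ne m^*$. ∎
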